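\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Symmetric Matrix Completion with ReLU Sampling Has a\\ Globally Benign Landscape from Large Constant to Polynomial Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider completing an $n\times n$ positive semidefinite matrix of rank $r$ from its nonnegative entries by least squares over an $n\times r$ factor. For a Gaussian planted factor with $r=O(\log n)$, Liu, Wang, Huang, Qu and Balzano proved that global minimizers are exact and that the objective is locally strongly convex modulo rotations. Their experiments at small rank indicated that the global landscape is not benign. We prove that it is benign once the rank exceeds an absolute constant: for $C\le r\le cn^{1/4}$, with high probability, every second-order critical point of the same objective recovers the matrix exactly. No regularizer, overparametrization or special initialization is needed. Giving the diagonal entries a larger weight extends the range to $r\le c\sqrt{n/\log n}$. Under small entrywise noise, which may be adversarial and may change the observed set, the second-order critical point remains unique up to rotation. We also show that the strong convexity constant has the optimal order $n$.
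\end{abstract}

\section{Introduction}

In low-rank matrix completion (MC), a matrix is reconstructed from some of its entries. A common method fits a low-rank factor to those entries by gradient descent (GD). When the entries are sampled independently of their values, a suitably regularized objective has no spurious local minima \cite{GLM,GJZ,CL}, which explains why the method works from a random start.

Much less is known when the value of an entry decides whether it is seen. A basic model is ReLU sampling, which reveals exactly the nonnegative entries. Liu et al.\ \cite{LWHQB} analyzed this model for positive semidefinite (PSD) matrices. Their main theorems say that the global minimizers of the factored least-squares objective give the correct completion, and that the Riemannian Hessian is positive definite there. These theorems have two limitations. They need $r$ rows of the planted factor in each of the $2^r$ orthants, which forces $r\le\log_2n$. They also say nothing about critical points far from the solution. In the experiments of \cite{LWHQB} with $r=5$, randomly initialized GD usually stopped at a wrong matrix, and those authors concluded that the landscape is only locally benign.

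\subsection{Our Contributions}

We show that, for Gaussian factors, the spurious points disappear when the rank grows. The main result, Theorem~\ref{thm:gauss}, strengthens the Gaussian guarantees of \cite{LWHQB} in three ways.
\begin{itemize}
\item \emph{From local to global.} Every second-order critical point in $\R^{n\times r}$ is a global minimizer. Hence GD with a small step converges to the planted matrix from almost every starting point.
\item \emph{From logarithmic to polynomial rank.} This holds for the unmodified objective when $C\le r\le cn^{1/4}$. It holds for a diagonally weighted objective when $C\log n\le r\le c\sqrt{n/\log n}$.
\item \emph{Quantitative convexity and stability.} The Riemannian Hessian is at least $cn$ on a ball of radius $c\sqrt n$. The landscape stays benign under arbitrary noise with entries of order $r^{-1/2}$, whose Frobenius norm can be of order $n/\sqrt r$. The error is at most an absolute constant times the norm of the noise.
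\end{itemize}
Some lower bound on $r$ is necessary. For $r=1$, replacing the planted vector by its entrywise absolute value fits all observations. We do not compute the constant $C$, and our results do not conflict with the experiments at $r=5$.

\subsection{Literature Review}

\paragraph{Entry-dependent sampling.} The closest work is \cite{LWHQB}, whose model and objective we use. Their noisy convexity theorem tolerates, by their estimate, noise of Frobenius norm $O(n^{1/4})$. Their noise hypotheses and ours are not nested, and they also treat positive thresholds, which we do not. Mazumdar and Rawat \cite{MR} analyze a likelihood estimator for a ReLU model with random bias. Algorithms for ReLU matrix decomposition, which also constrain the signs of the missing entries, appear in \cite{Saul,GPS,Saul2}. We know of no earlier global landscape theorem under ReLU sampling.

\paragraph{Benign landscapes.} For independent sampling at constant density, Chen and Li \cite{CL} exclude spurious minima for well-conditioned incoherent matrices of rank $O(\sqrt n)$, using a row penalty. That analysis, like \cite{GLM,GJZ}, treats the mask as a near multiple of an isometry on incoherent low-rank matrices. The ReLU mask lacks this property. If $U$ is standard Gaussian and $J$ is the all-ones matrix, the mask keeps a fraction close to $\frac12\pm\frac1{\sqrt{2\pi}}$ of the energy of $\sqrt rJ\pm UU^T$, that is, about $0.9$ and $0.1$. McRae \cite{McRae} handles other non-isometric measurements by overparametrization. From this literature we take the Hadamard product inequality of \cite{CL}, the factor distance bound of \cite{Tu}, and the standard test of the Hessian along the weakest direction of the factor.

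\paragraph{Random geometric graphs.} The noiseless ReLU mask is a random geometric graph on the sphere. Our kernel estimate, Lemma~\ref{lem:kernel}, uses the decoupling and matrix concentration argument found in Fernandez and Zhu \cite{FZ}, and we claim no novelty for it. To control large rows we adapt the positive definite polynomial method for spherical codes \cite{DGS}.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The functions $|\cdot|$ and $\sgn$ act entrywise. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$. The rows of $U,V,D$ are the column vectors $u_i,v_i,d_i$. For $B\subseteq[n]$, $U_B$ is a row submatrix and $X_{BB}$ is a principal submatrix. Finally, $\dist(V,U)=\min_Q\|VQ-U\|_F$ over orthogonal $Q$.

\section{Problem Formulation}

\paragraph{MC with ReLU sampling.} Let $U\in\R^{n\times r}$ be the planted factor, and set
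\[
M^\star=UU^T,\qquad M=M^\star+\Delta,\qquad \Omega=\{(i,j):m_{ij}\ge0\}.
\]
We observe $M$ on $\Omega$. The noise $\Delta$ need not be symmetric and may depend on $U$. For a small parameter $\eps\in(0,1)$ we require
\begin{equation}\label{eq:noise}
|\delta_{ij}|\le\eta\|u_i\|\|u_j\|\quad\text{for all }i,j,\qquad \eta:=\eps r^{-3/2}.
\end{equation}
In particular, the diagonal is always observed.

\paragraph{Optimization formulation.} For $\omega\ge1$ put $\|Y\|_\omega^2=\|Y_\Omega\|_F^2+(\omega-1)\sum_iy_{ii}^2$, and consider
\begin{equation}\label{eq:F}
\min_{V\in\R^{n\times r}}F(V):=\tfrac14\|VV^T-M\|_\omega^2 .
\end{equation}
The case $\omega=1$ is exactly the problem of \cite{LWHQB}. We call $V$ a \emph{second-order critical point} if $\nabla F(V)=0$ and $\nabla^2F(V)\succeq0$. Every local minimizer is such a point. The objective is invariant under $V\mapsto VQ$ for orthogonal $Q$. Its Riemannian Hessian on the quotient is the restriction of $\nabla^2F(V)$ to the directions $D$ with $V^TD$ symmetric \cite[Section 3.1]{LWHQB}.

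\section{Main Results}

Sections~\ref{sec:clean} and \ref{sec:noisy} give deterministic results, with $U$ scaled so that $U^TU\approx I$. Section~\ref{sec:verify} applies them to Gaussian factors. All proofs are in the appendix.

\subsection{Noiseless Case}\label{sec:clean}

We replace the orthant conditions of \cite{LWHQB} by rotation-invariant spectral conditions. Suppose the rows of $U$ are nonzero, and define
\[
\rho=\frac rn,\qquad \theta_i=\frac{u_i}{\|u_i\|},\qquad t_{ij}=\ip{\theta_i}{\theta_j},\qquad \beta=\max_{i\ne j}|t_{ij}|,\qquad e_i=\frac{\|u_i\|}{\sqrt r}.
\]
Let $T=(t_{ij})$ and $e=(e_i)\in\R^n$. The set of rows of atypical length is $B_0=\{i:\|u_i\|^2\notin[\rho/2,2\rho]\}$. Fix a constant $C_0\ge1$.

\begin{assumption}\label{as:1}
We have $r\ge1/\eps$. There are $\mu\in[0,0.9]$ and a symmetric matrix $W$ with $|w_{ij}|\le C_0\mathbf 1\{t_{ij}>\eta\}$ such that, with
\[
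E_1=\sgn T-\mu\sqrt r\,T,\qquad E_2=\sqrt r\,|T|-\mu J,\qquad E_3=W-J,
\]
the following hold.
\begin{itemize}
\item[(a)] $\|U^TU-I\|\le\eps/\sqrt r$, $\ \|U_{B_0}\|_F^2\le\eps/r$, and $\sum_i\ip x{u_i}^4\le C_0/n$ for all unit $x$.
\item[(b)] $\rho\|E_1\|\le\eps$, $\ \rho\|E_2\|\le C_0$, and $\rho\|E_3\|\le\eps$.
\item[(c)] For every $i$, each of $U^Te$, $\ \sum_j(E_2)_{ij}e_ju_j$ and $\sum_j(E_3)_{ij}u_ju_j^T$ has norm at most $\eps$.
\item[(d)] For every $i$, at most $C_0\eps/\rho$ indices $j$ have $|t_{ij}|\le\eta$.
\end{itemize}
\end{assumption}

Thus the sign pattern is close to a multiple of the PSD matrix $T$, and $|T|$ is close to rank one. The matrix $W$ is a signed reweighting of the observed entries that imitates full observation. It appears only in the analysis.

\begin{assumption}\label{as:2}
One of the following holds.
\begin{itemize}
\item[(i)] $\omega=1$, $\ r^4\le\eps n$, and $r^{3/4}(1+r\beta^2)\rho\|E_3\|\le\eps$.
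\item[(ii)] $\omega=\eps/\rho\ge1$ and $B_0=\emptyset$.
\end{itemize}
\end{assumption}

\paragraph{Characterization of second-order critical points.} These conditions determine the whole set of second-order critical points.

\begin{theorem}\label{thm:clean}
Let $\Delta=0$, and let Assumptions~\ref{as:1} and \ref{as:2} hold with $\eps$ sufficiently small in terms of $C_0$. Then $V$ is a second-order critical point of \eqref{eq:F} if and only if $VV^T=M^\star$.
\end{theorem}

\paragraph{Main technical ingredient.} The proof counts positive eigenvalues of the residual by means of the following elementary fact.

\begin{lemma}\label{lem:inertia}
Let $X,R,N,Z$ be symmetric matrices with $X\succeq0$ of rank $r$, $RX=0$, $\operatorname{rank}N\le r$, and $X+R\preceq N+Z$. If $\lambda_k(R)>0$, then $\min\{\lambda_r(X),\lambda_k(R)\}\le\lambda_k(Z)$.
\end{lemma}

At a critical point $V$, we apply it to multiples of $VV^T$ and of the residual. The dependence between the mask and the entries then takes the form
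\[
Z\approx\mu\sqrt r\,\bigl(ee^T-T\circ VV^T\bigr).
\]
This matrix can be large. However, $T\circ VV^T\succeq0$ by the Schur product theorem, so $Z$ has at most one large positive eigenvalue. A second argument, based on $\mu<1$, removes that eigenvalue too.

\subsection{Noisy Case}\label{sec:noisy}

\begin{theorem}\label{thm:noisy}
There are $\eps_0,c_1,c_2,C_1>0$, depending only on $C_0$, such that \eqref{eq:noise} and Assumptions~\ref{as:1} and \ref{as:2} with $\eps\le\eps_0$ imply the following.
\begin{itemize}
\item[(a)] Up to rotation, $F$ has exactly one second-order critical point $V$. It is the global minimizer, and $\|VV^T-M^\star\|_F\le C_1\|\Delta\|_\omega$.
\item[(b)] $\nabla^2F(V)[D,D]\ge c_2\|D\|_F^2$ for all $V,D$ with $\dist(V,U)\le c_1$ and $V^TD$ symmetric.
\item[(c)] For every bounded set of starting points and every sufficiently small constant step size, GD converges to a global minimizer from Lebesgue-almost every point of the set.
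\end{itemize}
\end{theorem}

\subsection{Verification of Assumptions}\label{sec:verify}

\begin{proposition}\label{prop:gauss}
There is an absolute constant $C_0$ such that for every $\eps\in(0,1)$ there are $c,C>0$ with the following property. Let $U$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, and suppose that
\begin{equation}\label{eq:range}
\begin{aligned}
\text{either}\quad&\omega=1\ \text{ and }\ C\le r\le cn^{1/4},\\
\text{or}\quad&\omega=\eps n/r\ \text{ and }\ C\log n\le r\le c\sqrt{n/\log n}.
\end{aligned}
\end{equation}
Then Assumptions~\ref{as:1} and \ref{as:2} hold with probability at least $1-n^{-10}$.
\end{proposition}

Take $\eps=\eps_0$, and multiply $U,V$ by $\sqrt n$ and $\Delta$ by $n$. This preserves $\Omega$ and \eqref{eq:noise}, and it multiplies the Hessian by $n$. We obtain the main result in the scaling of \cite{LWHQB}.

\begin{theorem}\label{thm:gauss}
There are absolute constants $\eps,c,C>0$ with the following property. Let $U$ have i.i.d.\ standard Gaussian entries, and assume \eqref{eq:range}. With probability at least $1-n^{-10}$, the following hold simultaneously for all $\Delta$ satisfying \eqref{eq:noise}.
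\begin{itemize}
\item[(a)] Every second-order critical point $V$ of $F$ is a global minimizer, is unique up to rotation, and satisfies $\|VV^T-M^\star\|_F\le C\|\Delta\|_\omega$. In particular, $VV^T=M^\star$ if $\Delta=0$.
\item[(b)] $\nabla^2F(V)[D,D]\ge cn\|D\|_F^2$ whenever $\dist(V,U)\le c\sqrt n$ and $V^TD$ is symmetric.
\item[(c)] GD converges as in Theorem~\ref{thm:noisy}(c).
\end{itemize}
\end{theorem}

The order $n$ in (b) is optimal, since $\nabla^2F(U)[D,D]=\frac12\|UD^T+DU^T\|_\omega^2=O(n)\|D\|_F^2$ when $\Delta=0$.

\section{Conclusions}

Although the ReLU mask is a deterministic function of the unknown matrix, least squares over a factor has a globally benign landscape for Gaussian factors over a polynomial range of ranks. We have not determined the smallest rank at which this holds, and we have no reason to think the exponents $1/4$ and $1/2$ are sharp. Our analysis also leaves open ill-conditioned factors, unknown rank, and positive thresholds.

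\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Main Results}

Sections~\ref{app:pre}--\ref{app:end} prove the deterministic results, and Section~\ref{app:gauss} proves Proposition~\ref{prop:gauss}.

\subsection{Preliminaries}\label{app:pre}

\paragraph{Asymptotic convention.} Fix $C_0$ and an arbitrary sequence of instances satisfying \eqref{eq:noise} and both assumptions, with $\eps\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence. For vectors they refer to the Euclidean norm. A statement that holds eventually along every such sequence holds for all $\eps\le\eps_0(C_0)$. Put $K=\eps^{-1/2}$, so that
\[
K\to\infty,\qquad K\eps\to0,\qquad K/r\to0 .
\]

\paragraph{Symmetrization.} Let $p_{ij}=\frac12(\mathbf 1\{(i,j)\in\Omega\}+\mathbf 1\{(j,i)\in\Omega\})$ and $\Gamma=P+(\omega-1)I$. Keeping $\Omega$ fixed, replace both $\delta_{ij}$ and $\delta_{ji}$ by the average of those among them whose index lies in $\Omega$, or by zero if neither does. This changes $F$ by an additive constant, preserves \eqref{eq:noise}, and does not increase $\|\Delta\|_\omega$. We may therefore take $\Delta$ symmetric.

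For symmetric $Y$ we have $\|Y_\Omega\|_F^2=\ip P{Y\circ Y}$ and $\|Y\|_\omega^2=\ip\Gamma{Y\circ Y}$. With $X=VV^T$ and $R=\Gamma\circ(M-X)$,
\begin{equation}\label{eq:der}
\nabla F(V)=-RV,\qquad \nabla^2F(V)[D,D]=\tfrac12\|VD^T+DV^T\|_\omega^2-\ip R{DD^T}.
\end{equation}

\paragraph{Basic estimates.} In both regimes of Assumption~\ref{as:2}, $(\omega-1)\max_i\|u_i\|^2\le2\eps$. Since $\|U\|_F^2\le2r$, condition \eqref{eq:noise} gives $\|\Delta\|_F+\|\Delta\|_\omega=o(1)$, and row $i$ of $\Delta$ has norm $O(\|u_i\|)$.

Also by \eqref{eq:noise}, $p_{ij}=1$ if $t_{ij}>\eta$ and $p_{ij}=0$ if $t_{ij}<-\eta$. Put $S=2P-J$. By Assumption~\ref{as:1}(d), the symmetric matrix $S-\sgn T$ has absolute row sums $O(\eps/\rho)$. Hence
\begin{equation}\label{eq:S}
S=\mu\sqrt r\,T+E_0,\qquad \rho\|E_0\|=O(\eps),\qquad \bigl|s_{ij}t_{ij}-|t_{ij}|\bigr|\le2\eta .
\end{equation}
Moreover $|w_{ij}|\le C_0p_{ij}$, so every symmetric $Y$ satisfies
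\begin{equation}\label{eq:W}
C_0\|Y_\Omega\|_F^2\ge\|Y\|_F^2+\ip{E_3}{Y\circ Y}.
\end{equation}

For any matrix $E$ and vectors $a_i,b_j$, summing over coordinates and applying Cauchy--Schwarz gives (cf.\ \cite[Lemma 4.4]{CL})
\begin{equation}\label{eq:had}
\Bigl|\sum_{i,j}E_{ij}\ip{a_i}{b_j}\Bigr|\le\|E\|\Bigl(\sum_i\|a_i\|^2\Bigr)^{1/2}\Bigl(\sum_j\|b_j\|^2\Bigr)^{1/2}.
\end{equation}
This also covers products of two inner products, since $\ip ab\ip{a'}{b'}=\ip{a\otimes a'}{b\otimes b'}$. It implies $\|E\circ Y\|\le\|E\|\max_iy_{ii}$ for $Y\succeq0$.

Finally, Assumption~\ref{as:1}(a) and Minkowski's inequality over the rows of a matrix $Y$ with $r$ columns give $\sum_i\|Yu_i\|^4\le C_0\|Y\|_F^4/n$. Thus
\begin{equation}\label{eq:L4}
\sum_{i\notin B_0}\|Y\theta_i\|^4\le\frac{4C_0n}{r^2}\|Y\|_F^4 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inertia}]
The matrix $R$ vanishes on the range of $X$, and $X$ vanishes on the span of the top $k$ eigenvectors of $R$. These are orthogonal invariant subspaces of $X+R$, so $\lambda_{r+k}(X+R)\ge\min\{\lambda_r(X),\lambda_k(R)\}$. By Weyl's inequality, $\lambda_{r+k}(N+Z)\le\lambda_{r+1}(N)+\lambda_k(Z)\le\lambda_k(Z)$.
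\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy}(b)}

For any $D$, let $L=UD^T+DU^T$. Then
\[
\ip{E_3}{L\circ L}=2\sum_id_i^T\Bigl(\sum_j(E_3)_{ij}u_ju_j^T\Bigr)d_i+2\sum_{i,j}(E_3)_{ij}\ip{u_i}{d_j}\ip{d_i}{u_j}.
\]
The first term has absolute value at most $2\eps\|D\|_F^2$. In the second, the pairs $i,j\notin B_0$ contribute at most $4\rho\|E_3\|\|D\|_F^2$ by \eqref{eq:had}. The other pairs contribute $O(\|U_{B_0}\|\|U\|)\|D\|_F^2$ by Cauchy--Schwarz, because $E_3$ has bounded entries. So \eqref{eq:W} gives
\[
C_0\|L_\Omega\|_F^2\ge\|L\|_F^2-o(1)\|D\|_F^2 .
\]

Now rotate so that $\|V-U\|_F\le c_1$. Let $V^TD$ be symmetric with $\|D\|_F=1$, and put $L'=VD^T+DV^T$. For small $c_1$,
\[
\|L'\|_F^2=2\|VD^T\|_F^2+2\|V^TD\|_F^2\ge1,\qquad \|L'-L\|_F\le2c_1 .
\]
Hence eventually $\|L'\|_\omega^2\ge\|L'_\Omega\|_F^2\ge1/(2C_0)$, if $c_1$ is small in terms of $C_0$. Since $x_{ii}\ge0$,
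\[
\lambda_1(R)\le\|M-X\|_F+(\omega-1)\max_im_{ii}\le3c_1+o(1).
\]
By \eqref{eq:der}, the claim holds with $c_2=1/(8C_0)$ after decreasing $c_1$. \qed

\subsection{Large Rows of a Critical Point}

Let $V$ be a critical point. Row $i$ of $RV=0$ gives $\sum_j\Gamma_{ij}(m_{ij}-x_{ij})x_{ij}=0$. Therefore
\begin{equation}\label{eq:row}
\sum_j\Gamma_{ij}x_{ij}^2+\sum_j\Gamma_{ij}(m_{ij}-x_{ij})^2=\sum_j\Gamma_{ij}m_{ij}^2=O(\|u_i\|^2),
\end{equation}
uniformly in $i$. The next lemma takes the place of an incoherence regularizer.

\begin{lemma}\label{lem:rows}
There are a set $B\supseteq B_0$, empty in regime (ii), and a number $\tau\ge\rho$ such that
\[
\|U_B\|_F+\|X_{BB}\|_F=o(1),\qquad \tau\|E_3\|=o(1),\qquad x_{ii}\le\tau\quad(i\notin B).
\]
In regime (ii), or if $\lambda_r(X)$ is bounded away from zero, we can take $\tau=O(K\rho)$.
\end{lemma}

\begin{proof}
In regime (ii), \eqref{eq:row} gives $\omega x_{ii}^2=O(\rho)$, that is, $x_{ii}=O(K\rho)$. This suffices, since $K\rho\|E_3\|\le K\eps$.

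In regime (i), set
\[
\tau=K\rho\sqrt r\,(1+r\beta^2),\qquad B=B_0\cup\{i:x_{ii}>\tau\}.
\]
Then $\tau\|E_3\|\le K\eps$. Write $f=\|X_{BB}\|_F$, $\sigma=\tr X_{BB}\le\sqrt rf$, and $\nu=\|U_B\|_F^2$. Since $|B\setminus B_0|\le\sigma/\tau$,
\begin{equation}\label{eq:nu}
\nu\le\frac\eps r+\frac{2f}{K(1+r\beta^2)}.
\end{equation}

Let $\Phi=T\circ T+\beta T$. The matrix $T\circ T-J/r$ is the Gram matrix of the matrices $\theta_i\theta_i^T-I/r$, so $\Phi\succeq J/r$. The entries of $\Phi$ satisfy three bounds:
\begin{itemize}
\item $\Phi_{ii}\le2$;
\item $\Phi_{ij}\le2\beta^2p_{ij}$ if $i\ne j$ and $t_{ij}>\eta$;
\item $\Phi_{ij}\le2\eta\le1/(2r)$ if $-\beta\le t_{ij}\le\eta$.
\end{itemize}
Pairing $\Phi_{BB}$ with the PSD matrix $X_{BB}\circ X_{BB}$ and using \eqref{eq:row}, we get
\[
\frac{f^2}r\le\frac{f^2}{2r}+O(\beta^2\nu)+2\sum_{i\in B}x_{ii}^2 .
\]
The indices with $x_{ii}\le\sigma/(8r^2)$ contribute at most $\sigma^2/(8r^2)\le f^2/(8r)$ to the last sum. There are at most $8r^2$ other indices, and by \eqref{eq:row} they contribute $O(\eps/r+r^2\rho)$. With \eqref{eq:nu} and $r^3\rho\le\eps$, this yields
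\[
f^2=O(r\beta^2\nu+\eps+r^3\rho)=O(\eps+f/K).
\]
Hence $f=o(1)$ and $\nu=o(1)$.

Suppose now that $\lambda_r(X)\ge\lambda>0$. Let $B'=\{i\notin B:x_{ii}>K\rho\}$ and $\sigma'=\tr X_{B'B'}$. Then $\|U_{B'}\|_F^2\le2\sigma'/K$, and $\sum_{j\notin B}v_jv_j^T\succeq(\lambda-f)I$. Using $J=W-E_3$, \eqref{eq:row} and \eqref{eq:had},
\[
(\lambda-f)\sigma'\le\sum_{i\in B',\,j\notin B}x_{ij}^2\le O(\sigma'/K)+\|E_3\|\sqrt{\tau\sigma'}\bigl(\sqrt{\tau\sigma'}+K\rho\sqrt n\bigr).
\]
The terms linear in $\sigma'$ on the right are $o(\sigma')$. Absorbing them and using Assumption~\ref{as:2}(i),
\[
\sigma'=O\bigl(K^3(\rho\|E_3\|)^2r^{3/2}(1+r\beta^2)\bigr)=O(K^3\eps^2)=o(1).
\]
The principal submatrix of $X$ on $B\cup B'$ has Frobenius norm $\|V_B^TV_B+V_{B'}^TV_{B'}\|_F\le f+\sigma'$. So $B\cup B'$ and $K\rho$ can replace $B$ and $\tau$.
\end{proof}

\subsection{Localization of Second-Order Critical Points}

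\begin{proposition}\label{prop:near}
Any sequence of second-order critical points satisfies $\dist(V,U)=o(1)$.
\end{proposition}

\begin{proof}
It suffices to show that every subsequence has a further subsequence on which the claim holds. We may thus assume that one regime of Assumption~\ref{as:2} holds throughout, and that $\lambda_r(X)$ either tends to zero or is bounded away from zero.

Take $B,\tau$ from Lemma~\ref{lem:rows}, with $\tau=O(K\rho)$ whenever the lemma allows it. Let $A=[n]\setminus B$, and obtain $\bar U,\bar V,\bar e$ from $U,V,e$ by setting the rows in $B$ to zero. Rotate $V$ so that $D=\bar V-\bar U$ satisfies $\|D\|_F=\dist(\bar V,\bar U)$. Put
\[
\bar X=\bar V\bar V^T,\quad \bar M=\bar U\bar U^T,\quad H=\bar X-\bar M,\quad \bar R=-P\circ H,\quad \phi=\|X-M\|_\omega .
\]
Note that $\|V_B\|=o(1)$ and $\|\bar R\|_F\le\|H_\Omega\|_F\le\phi+o(1)$. By \eqref{eq:row}, each row of $\bar R$ has squared norm $O(\rho)$, and the rows of $R$ in $B$ have total squared norm $o(1)$. With $\Lambda=(\omega-1)\operatorname{Diag}(M-X)$, we therefore have
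\begin{equation}\label{eq:RR}
\|R-\bar R-\Lambda\|_F=o(1),\qquad \|\Lambda\|+(\omega-1)\max_ix_{ii}=O(K\eps)=o(1).
\end{equation}

\paragraph{Step 1: The objective controls the error.} Write $h_{ij}=\ip{u_i}{d_j}+\ip{d_i}{u_j}+\ip{d_i}{d_j}$ for $i,j\in A$, and expand $\ip{E_3}{H\circ H}$ into nine sums. Assumption~\ref{as:1}(c) and $\|U_B\|_F=o(1)$ give
\[
\max_i\Bigl\|\sum_{j\in A}(E_3)_{ij}u_ju_j^T\Bigr\|=o(1).
\]
So the two sums containing $\ip{u_i}{d_j}^2$ and $\ip{d_i}{u_j}^2$ are $o(1)\|D\|_F^2$. Each of the other seven contains both $d_i$ and $d_j$, and all vectors involved have squared norm $O(\tau)$. By \eqref{eq:had}, each is $O(\tau\|E_3\|)\|D\|_F^2=o(1)\|D\|_F^2$.

For any two $n\times r$ matrices, \cite[Lemma 5.4]{Tu} states that
\[
\|\bar V\bar V^T-\bar U\bar U^T\|_F^2\ge2(\sqrt2-1)\,\lambda_r(\bar U^T\bar U)\dist(\bar V,\bar U)^2 .
\]
Here $\lambda_r(\bar U^T\bar U)\to1$, so \eqref{eq:W} gives
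\begin{equation}\label{eq:lower}
\|D\|_F+\|H\|_F=O(\|H_\Omega\|_F)\le O(\phi)+o(1).
\end{equation}

\paragraph{Step 2: It suffices to prove $\lambda_1(R)\le o(1)$.} Since $RV=0$,
\[
\phi^2=\ip R{M-X}=\ip R{(V-U)(V-U)^T}+\ip R\Delta,\qquad |\ip R\Delta|\le\phi\|\Delta\|_\omega .
\]
Write $V-U=D+D'$, where $D'$ is supported on the rows in $B$. Then $D'^TD'\preceq2V_B^TV_B+2U_B^TU_B$, so $\|D'D'^T\|_F=o(1)$ and $\|DD'^T\|_F=o(1)\|D\|_F$. These matrices meet $R$ only in rows or columns indexed by $B$. With \eqref{eq:lower},
\begin{equation}\label{eq:energy}
\phi^2\le\ip R{DD^T}+o(1)(1+\phi).
\end{equation}

Suppose $\lambda_1(R)\le o(1)$. Then \eqref{eq:lower} and \eqref{eq:energy} give $\phi=o(1)$, and hence $\|\bar V-U\|_F=o(1)$. As $W$ has bounded entries, Assumption~\ref{as:1} gives $\|\sum_{j\in A}w_{ij}v_jv_j^T-I\|=o(1)$ uniformly in $i$. By \eqref{eq:row},
\[
(1-o(1))\|v_i\|^2\le\sum_{j\in A}w_{ij}x_{ij}^2=O(\|u_i\|^2).
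\]
Summing over $B$ gives $\|V_B\|_F=o(1)$, so $\|V-U\|_F=o(1)$, as required.

\paragraph{Step 3: The case $\lambda_r(X)\to0$.} Let $z$ be a top unit eigenvector of $R$, and let $q$ be a unit vector with $\|Vq\|^2=\lambda_r(X)$. The Hessian \eqref{eq:der} is nonnegative along $zq^T$, so
\[
\lambda_1(R)\le2\lambda_r(X)+2(\omega-1)\max_ix_{ii}=o(1).
\]
This settles the first case. From now on $\lambda_r(X)$ is bounded away from zero, and $\tau=O(K\rho)$.

\paragraph{Step 4: The residual has at most one large positive eigenvalue.} Let $Z=-S\circ H$. Since $2P=J+S$, we have $\bar X+2\bar R=\bar M+Z$. Also $X/2\preceq\bar X+\|V_B\|^2I$. With \eqref{eq:RR},
\[
X/2+2R\preceq\bar M+Z+o(1)I .
\]
Lemma~\ref{lem:inertia} now shows, for $k=1,2$, that
\begin{equation}\label{eq:transfer}
\lambda_k(Z)\le o(1)\quad\Longrightarrow\quad\lambda_k(R)\le o(1).
\end{equation}

By \eqref{eq:S}, $\|S\circ\bar M-|\bar M|\|_F\le2\eta\|U\|_F^2=o(1)$. The entries of $|\bar M|$ are $\sqrt r\,\bar e_i\bar e_j(\mu+(E_2)_{ij})$, and $\bar e_i^2\le2/n$. Thus
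\[
\bigl\||\bar M|-\mu\sqrt r\,\bar e\bar e^T\bigr\|\le2\sqrt r\,\|E_2\|/n=O(r^{-1/2}).
\]
By \eqref{eq:S} and \eqref{eq:had}, both $E_0\circ\bar X$ and $E_0\circ\bar M$ have spectral norm $O(K\eps)$. Putting $\Pi=T\circ\bar X\succeq0$, we obtain
\begin{equation}\label{eq:Z}
\bigl\|Z-\mu\sqrt r\,(\bar e\bar e^T-\Pi)\bigr\|=o(1).
\end{equation}
So $\lambda_2(Z)\le o(1)$, and $\lambda_2(R)\le o(1)$ by \eqref{eq:transfer}.

If $\lambda_1(R)>0$, its unit eigenvector $z$ satisfies $V^Tz=0$, so $\|D^Tz\|\le\|V_B\|+\|U\|=O(1)$. Also $\lambda_1(R)\le\phi+o(1)$ by \eqref{eq:RR}. Whatever the sign of $\lambda_1(R)$, it follows that $\ip R{DD^T}\le O(\phi)+o(1)(1+\|D\|_F^2)$. Then \eqref{eq:lower} and \eqref{eq:energy} give
\[
\phi+\|D\|_F+\|H\|_F+\|\bar R\|_F+\|V\|=O(1).
\]
Moreover $\|\Lambda V\|_F^2\le(\omega-1)\max_ix_{ii}\cdot\phi^2=o(1)$. Hence $RV=0$ and \eqref{eq:RR} imply
\begin{equation}\label{eq:RV}
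\|\bar R\bar V\|_F=o(1).
\end{equation}

\paragraph{Step 5: Two linear statistics of the error vanish.} Define
\[
a=H\bar e,\qquad b=\sqrt r\,(T\circ H)\bar e .
\]
We show that both are $o(1)$. From $-2\bar R=H+S\circ H$, \eqref{eq:S}, and $\|E_0\circ H\|=o(1)$,
\begin{align}
-2\bar R\bar e&=a+\mu b+o(1),\label{eq:t1}\\
-2\sqrt r\,(T\circ\bar R)\bar e&=b+\mu a+(E_2\circ H)\bar e+o(1).\label{eq:t2}
\end{align}
In \eqref{eq:t2} we replaced $S\circ T$ by $|T|$, at a cost of at most $2\eta\sqrt r\,\|H\|_F\|\bar e\|=o(1)$.

First, $(E_2\circ H)\bar e=o(1)$. To see this, write $H=\bar VD^T+D\bar U^T$. Pairing with a unit vector and using \eqref{eq:had},
\[
\|(E_2\circ(\bar VD^T))\bar e\|\le\|E_2\|\sqrt\tau\sqrt{2/n}\,\|D\|_F=O(\sqrt{K/r}).
\]
The $i$th entry of $(E_2\circ(D\bar U^T))\bar e$ is $d_i^T\sum_{j\in A}(E_2)_{ij}e_ju_j$. The sum over all $j$ has norm at most $\eps$. The coefficients $(E_2)_{ij}e_j=|\ip{\theta_i}{u_j}|-\mu e_j$ form a vector of norm $O(1)$, so the sum over $j\in B$ is $O(\|U_B\|)$. This part therefore has norm $o(1)\|D\|_F$.

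Second, the left side of \eqref{eq:t2} is $o(1)$. The $i$th entry of $\sqrt r\,(T\circ\bar R)\bar e$ is the inner product of $\theta_i$ with row $i$ of $\bar R\bar U=\bar R\bar V-\bar RD$. The term $\bar R\bar V$ is covered by \eqref{eq:RV}. For the term $\bar RD$, let $\bar R_i$ denote row $i$ of $\bar R$. By Cauchy--Schwarz and \eqref{eq:L4},
\[
\sum_{i\in A}\ip{\bar R_i}{D\theta_i}^2\le\Bigl(\sum_{i\in A}\|D\theta_i\|^4\Bigr)^{1/2}\max_i\|\bar R_i\|\,\|\bar R\|_F=O\Bigl(\frac{\sqrt n}r\sqrt\rho\Bigr)=O(r^{-1/2}).
\]

Thus $b=-\mu a+o(1)$, and \eqref{eq:t1} becomes $-2\bar R\bar e=(1-\mu^2)a+o(1)$. Since $\|\bar U^T\bar e\|\le\eps+\|U_B\|_F^2$, we also have $\bar X\bar e=a+\bar M\bar e=a+o(1)$. Take the inner product of these two relations. As $\|a\|=O(1)$, \eqref{eq:RV} gives
\[
(1-\mu^2)\|a\|^2=-2\bar e^T\bar R\bar V\bar V^T\bar e+o(1)=o(1).
\]
Because $\mu\le0.9$, we conclude that $a=o(1)$ and $b=o(1)$.

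\paragraph{Step 6: The last eigenvalue.} We have $\Pi\bar e=(T\circ\bar M)\bar e+b/\sqrt r$ and
\[
((T\circ\bar M)\bar e)_i=\bar e_i\bigl(\|U\theta_i\|^2-\|U_B\theta_i\|^2\bigr).
\]
Here $|\|U\theta_i\|^2-1|\le\eps/\sqrt r$, and $\sum_i\bar e_i^2\|U_B\theta_i\|^4=o(r^{-2})$ by \eqref{eq:L4}. So $\Pi\bar e=\bar e+o(r^{-1/2})$. Also $\|\bar e\|^2=\|\bar U\|_F^2/r=1+o(r^{-1/2})$. The Cauchy--Schwarz inequality for the PSD form $\Pi$ gives
\[
\Pi\succeq\frac{(\Pi\bar e)(\Pi\bar e)^T}{\bar e^T\Pi\bar e}\succeq\bar e\bar e^T-o(r^{-1/2})I .
\]
By \eqref{eq:Z}, $\lambda_1(Z)\le o(1)$. Now \eqref{eq:transfer} and Step 2 finish the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:noisy}(a), (c) and Theorem~\ref{thm:clean}}\label{app:end}

The diagonal is observed, so $F$ is coercive and has a global minimizer, which is a second-order critical point. By Proposition~\ref{prop:near}, for small $\eps$ every second-order critical point satisfies $\dist(V,U)\le c_1/3$.

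Let $V_0,V_1$ be two such points. Rotate $V_1$ to be closest to $V_0$, and put $D=V_1-V_0$ and $V_s=V_0+sD$. Then $V_0^TV_1$ is symmetric, so $V_s^TD$ is symmetric. Also $\dist(V_s,U)\le c_1$ for $s\in[0,1]$. By part (b), $s\mapsto F(V_s)$ has second derivative at least $c_2\|D\|_F^2$. Its first derivative vanishes at both ends, so $D=0$.

The same argument on the segment from $U$ to the aligned critical point $V$ gives
\[
c_2\|V-U\|_F\le\|\nabla F(U)\|_F=\|(\Gamma\circ\Delta)U\|_F\le(\|U\|+\sqrt{2\eps})\|\Delta\|_\omega .
\]
Since $\|VV^T-M^\star\|_F\le3\|V-U\|_F$, part (a) follows. Taking $\Delta=0$ proves Theorem~\ref{thm:clean}, whose converse direction holds because $VV^T=M^\star$ gives $F(V)=0$.

For (c), choose a compact sublevel set containing the starting points, and a ball containing its unit neighborhood. Modify $F$ smoothly outside the ball so that its gradient is globally $\ell$-Lipschitz. For a small enough step $\alpha<1/\ell$, the iterates stay in the sublevel set, and each step decreases $F$ by at least $\frac\alpha2\|\nabla F\|_F^2$. Bounded iterates with this property converge to a critical point when the objective is analytic \cite{AMA}. For $\alpha<1/\ell$, the starting points from which GD converges to a critical point with a negative Hessian eigenvalue form a null set \cite{Lee}. Every other limit is a global minimizer by (a). \qed

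\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

In this section, constants in $O(\cdot)$ do not depend on $\eps$. Both cases of \eqref{eq:range} give $r\le c\sqrt{n/\log n}$, and increasing $C$ makes $r$ and $n$ as large as we wish. The $\theta_i$ are i.i.d.\ uniform on the sphere and independent of the row norms.

Let $\xi=\sqrt r\,t_{12}$. It is symmetric, $\E\xi^2=1$, and its density is bounded uniformly in $r\ge3$. As $r\to\infty$, it converges to a standard Gaussian in law and in all moments.

\begin{lemma}\label{lem:kernel}
Fix $L\ge1$. Suppose that $|\psi(s)|=O(1+|s|)$ and $\E[\psi(\xi)\xi^k]=0$ for $0\le k<L$. With probability $1-O(n^{-18})$, the matrix $\Psi=(\psi(\sqrt r\,t_{ij}))$ satisfies
\[
\|\Psi\|=O\bigl(nr^{-L/2}+\sqrt{n\log n}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the integral operator with kernel $\psi(\sqrt r\ip\theta{\theta'})$ for the uniform probability measure on the sphere. By the Funk--Hecke formula, it acts as a scalar on the spherical harmonics of each degree, and the scalar is zero for degrees below $L$. Each remaining space has dimension at least $(r-1)^L/L!$. The squared Hilbert--Schmidt norm is $\E\psi(\xi)^2=O(1)$, so $\|\mathcal K\|^2=O(r^{-L})$.

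We use the following consequence of \cite[Lemma 1 and the subsequent remark]{Oli}. For at most $n$ i.i.d.\ vectors $y_j$ in a separable Hilbert space with $\|y_j\|\le\kappa$, with probability at least $1-n^{-20}$,
\[
\Bigl\|\sum_jy_j\otimes y_j\Bigr\|=O\bigl(n\|\E\,y_1\otimes y_1\|+\kappa^2\log n\bigr).
\]

Fix $\mathcal I\subseteq[n]$. Apply this bound to the $L^2$ functions $\psi(\sqrt r\ip\cdot{\theta_j})$, $j\notin\mathcal I$, whose second moment operator is $\mathcal K^2$. Their Gram matrix $\Sigma$ has norm $O(nr^{-L}+\log n)$. Applied to the $\theta_j$ themselves, it gives $\|\sum_{j\notin\mathcal I}\theta_j\theta_j^T\|=O(n/r)$.

Condition on such $(\theta_j)_{j\notin\mathcal I}$. The rows of the block $\Psi_{\mathcal I,\mathcal I^c}$ are then i.i.d., with second moment matrix $\Sigma$ and squared norm $O(n)$. A third application shows that, with overall probability at least $1-3n^{-20}$,
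\[
\|\Psi_{\mathcal I,\mathcal I^c}\|\le\zeta,\qquad \zeta=O\bigl(nr^{-L/2}+\sqrt{n\log n}\bigr).
\]
The block always has norm $O(n^2)$, so $\E(\|\Psi_{\mathcal I,\mathcal I^c}\|-\zeta)_+=O(n^{-18})$.

The off-diagonal part of $\Psi$ is four times the average, over all $\mathcal I$, of these blocks padded with zeros. By Markov's inequality its norm exceeds $4\zeta+1$ with probability $O(n^{-18})$. The diagonal part has norm $O(\sqrt r)$.
\end{proof}

We now verify the assumptions. Each event below fails with probability $O(n^{-11})$, including the union bounds over rows. The concentration inequalities used are standard; see \cite{Ver}.

\paragraph{Choice of $\mu$ and $W$.} Take $\mu=\E|\xi|$, which tends to $\sqrt{2/\pi}<0.8$. Let $\pi_r$ be the polynomial of degree at most five such that
\[
\E[\pi_r(\xi)\mathbf 1_{[1,2]}(\xi)\xi^k]=\E\xi^k\qquad(0\le k\le5).
\]
The matrix of this linear system converges to the Gram matrix of the monomials under the Gaussian measure on $[1,2]$, which is invertible. Hence, for large $r$, $\pi_r$ exists and has uniformly bounded coefficients. Set $w_{ij}=(\pi_r\mathbf 1_{[1,2]})(\sqrt r\,t_{ij})$. These weights are bounded and vanish unless $t_{ij}\ge r^{-1/2}>\eta$.

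\paragraph{Condition (b).} The functions
\[
\psi_1(s)=\sgn s-\mu s,\qquad \psi_2(s)=|s|-\mu,\qquad \psi_3=\pi_r\mathbf 1_{[1,2]}-1
\]
satisfy Lemma~\ref{lem:kernel} with $L=3,2,6$, by parity and the choices above. With $\chi=r\sqrt{\log n/n}\le c$,
\[
\rho\|E_1\|=O(r^{-1/2}+\chi),\qquad \rho\|E_2\|=O(1+\chi),\qquad \rho\|E_3\|=O(r^{-2}+\chi).
\]

\paragraph{Condition (c).} Write $g_j=\sqrt n\,u_j$. Condition on $u_i$ and fix a unit vector $x$. For $j\ne i$, the variables
\[
\frac{\|g_j\|}{\sqrt r}\ip x{g_j},\qquad \Bigl(|\ip{\theta_i}{g_j}|-\frac{\mu\|g_j\|}{\sqrt r}\Bigr)\ip x{g_j},\qquad \psi_3(\sqrt r\,t_{ij})\ip x{g_j}^2
\]
have subexponential norm $O(1)$. The first two are odd in $g_j$ and so have mean zero. The third has mean zero because $\E[\theta_j\theta_j^T\mid\theta_i,t_{ij}]$ is a quadratic polynomial in $t_{ij}$. The terms with $j=i$ contribute $O(\|u_i\|^2)=O((r+\log n)/n)$. Bernstein's inequality and a $\frac14$-net in $x$ therefore bound all three norms in (c) by $O(\sqrt{(r+\log n)/n})$.

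\paragraph{Condition (d).} Given $\theta_i$, the events $\{|t_{ij}|\le\eta\}$ for $j\ne i$ are independent and have probability $O(\eps/r)$. By Chernoff's bound, their number is $O(\eps n/r+\log n)=O(\eps/\rho)$ for large $n$.

\paragraph{Condition (a).} Gaussian covariance concentration gives $\|U^TU-I\|=O(\sqrt{(r+\log n)/n})$, which is at most $\eps/\sqrt r$ for small $c$. The Gaussian Chevet inequality gives
\[
\E\|\sqrt n\,U\|_{\ell_2\to\ell_4}\le(3n)^{1/4}+\sqrt r .
\]
This norm is $1$-Lipschitz in the Gaussian entries, so it is at most $4n^{1/4}$ with the required probability. This proves the fourth moment bound, and hence $\sum_i\|u_i\|^4=O(r^2/n)$.

Each index lies in $B_0$ independently, with probability at most $2\exp(-r/16)$. If $r\ge400\log n$, then $B_0=\emptyset$ with the required probability. Otherwise, Cauchy--Schwarz and Hoeffding's inequality give
\[
r\|U_{B_0}\|_F^2=O\bigl(r^2\sqrt{|B_0|/n}\bigr)=O\bigl(r^2\exp(-r/32)+n^{-1/4}\log^{9/4}n\bigr),
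\]
which is at most $\eps$ for large $C$.

\paragraph{Assumption~\ref{as:2}.} In the second case of \eqref{eq:range}, we have just shown that $B_0=\emptyset$, and $\omega\ge1$ for large $n$. In the first case, $r^4\le c^4n$. Concentration on the sphere gives $1+r\beta^2=O(\min\{r,\log n\})$, so
\[
r^{3/4}(1+r\beta^2)\rho\|E_3\|=O\Bigl(r^{-1/4}+\frac{r^{7/4}\log^{3/2}n}{\sqrt n}\Bigr)=O\bigl(r^{-1/4}+n^{-1/16}\log^{3/2}n\bigr).
\]

Choose $C_0$ larger than the absolute constants above. Then choose $c$ small and $C$ large in terms of $\eps$. All conditions hold with probability at least $1-n^{-10}$. \qed

\end{document}
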